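# Incremental Expectation Maximization for finite-sum optimization: minimax complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $n$ examples, Fast Incremental EM (FIEM) reaches an $\epsilon$-stationary point with $O(n^{2/3}/\epsilon)$ conditional expectations. SPIDER-EM needs $O(\sqrt n/\epsilon)$, which is the optimal rate for gradient methods, but its constant involves the condition number $\kappa$ of the M step. We prove that this trade-off is unavoidable. When stationarity is measured by the first-order likelihood gain of an EM iteration and the Lipschitz constants are normalized, the minimax complexity is of order $\min\{n^{2/3},\sqrt{n\kappa}\}\,\Delta/\epsilon$, where $\Delta$ is the initial gap. FIEM is therefore optimal as soon as $\kappa\ge n^{1/3}$. Under a variance bound and for large $n$ and $\kappa$, no variance reduction technique improves on the $\epsilon^{-2}$ rate of Online EM. Both facts follow from one formula, sharp up to a universal constant. The lower bound covers all randomized algorithms. It holds on latent variable models with a known M step and an E step of arbitrary finite precision, and with exact oracles for difference-of-convex programs and for Stochastic Approximation.

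**Keywords:** Incremental Expectation Maximization · Finite-sum optimization · Oracle complexity · Variance reduction · Stochastic Approximation.

## 1. Introduction

The Expectation Maximization (EM) algorithm of Dempster et al. (1977) minimizes a negative log-likelihood obtained by integrating out latent variables. With $n$ independent examples and a complete model in a curved exponential family, the penalized objective is
$$
F(\theta)=\frac1n\sum_{i=1}^n\mathcal L_i(\theta)+R(\theta),\qquad 
\mathcal L_i(\theta)=-\log\int \exp\langle s_i(z),\phi(\theta)\rangle\,\mu_i(\mathrm dz). \tag{1}
$$
An E step averages $n$ conditional expectations, and an M step turns the average into a new parameter. Incremental methods update the parameter after only a few expectations. Their cost is the total number of expectations that they compute.

The first such methods were the incremental EM of Neal and Hinton (1998) and the Online EM of Cappé and Moulines (2009). Chen et al. (2018) and Karimi et al. (2019b) added control variates, and the latter obtained the rate $n^{2/3}/\epsilon$ for FIEM. Fort, Gach and Moulines (2020) made the constant explicit. Their bound is of order
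$$
n^{2/3}\,L^{2/3}L_{\dot V}^{1/3}\,v_{\min}^{-4/3}\,\Delta/\epsilon , \tag{2}
$$
where $L$ and $L_{\dot V}$ are Lipschitz constants and $[v_{\min},v_{\max}]$ contains the spectrum of the Jacobian of the M step. They also reached the order $\sqrt n$, with a worse power of $\epsilon$. The rate $\sqrt n/\epsilon$ was obtained with SPIDER-EM (Fort, Moulines and Wai, 2020a,b), and was extended by Fort and Moulines (2023) and Dieuleveut et al. (2023).

For sums of smooth functions accessed through gradients, $\sqrt n/\epsilon$ is optimal (Fang et al., 2018; Zhou and Gu, 2019; Peng et al., 2026). The exponent $2/3$ thus looks like a defect of FIEM. However, (2) does not contain $v_{\max}$, whereas the bound for SPIDER-EM does. This raises the question whether one algorithm can combine the two advantages.

Our main result (Section 3.1) gives the minimax complexity as a function of the sample size, the conditioning, the smoothness of the objective and the variance. It is a minimum of five terms, each attained by a known algorithm. In particular, $n^{2/3}$ is a barrier for all algorithms (Section 3.2), and so is the rate $\epsilon^{-2}$ of Online EM (Section 3.3). Neither barrier exists for Lipschitz gradient oracles. Section 3.4 treats the Euclidean stationarity criterion, for which (2) was stated. There the answer depends on whether the algorithm may use the Jacobian of the M step.

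The upper bounds are adaptations of known arguments; the contribution is the lower bound. It uses a chain of gates in the manner of Carmon et al. (2020) and Arjevani et al. (2023). The closest work is Peng et al. (2026), who hide sign vectors in weakly biased tables behind flat gates to prove the $\sqrt n$ bound. We use that device, together with the disjoint bumps of Bakhvalov (1959). The new ingredient is a public M step whose metric amplifies the hidden bias in narrow zones. The construction is given in Section 4 and the proofs in Section 5.

**Notations.** We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. The gradient or Jacobian of $f$ is $\dot f$, its Hessian is $\ddot f$ and its convex conjugate is $f^*$. Norms are Euclidean or operator norms, and $\|u\|_B^2=\langle u,Bu\rangle$. The letter $C$ denotes a universal constant whose value may change, and $\asymp$ is equality up to such constants.

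## 2. Incremental EM algorithms and their complexity

### 2.1 The expectation space

We work under the assumptions of Fort, Gach and Moulines (2020), with one Lipschitz constant normalized.

**A1.** The parameter set $\Theta$ is convex. For all $\theta$ and $i$, $\mathcal L_i(\theta)$ is finite, and $s_i$ has a mean $\bar s_i(\theta)\in\mathbb R^q$ under the probability measure proportional to $\exp\langle s_i(z),\phi(\theta)\rangle\,\mu_i(\mathrm dz)$.

**A2.** For all $s\in\mathbb R^q$, the function $\theta\mapsto R(\theta)-\langle s,\phi(\theta)\rangle$ has a unique minimizer $T(s)$.

Set
$$
\bar s=\frac1n\sum_i\bar s_i,\qquad h_i(s)=\bar s_i\circ T(s)-s,\qquad h=\frac1n\sum_i h_i,\qquad V=F\circ T .
$$

**A3.** The maps $\phi,R,T,F$ are continuously differentiable and $\dot F=\dot R-\dot\phi^{\top}\bar s$. The Jacobian $B(s)$ of $\phi\circ T$ is symmetric, with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$.

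**A4.** Each $\bar s_i\circ T$ is $2$-Lipschitz, and $\dot V$ is $L_{\dot V}$-Lipschitz.

One EM iteration is $s\mapsto s+h(s)$. Under A1–A3,
$$
\dot V(s)=-B(s)h(s) \tag{3}
$$
(Delyon et al., 1999; Fort, Gach and Moulines, 2020, Proposition 1). We measure stationarity by
$$
W(s)=\|h(s)\|_{B(s)}^2=-\langle\dot V(s),h(s)\rangle .
$$
This is the squared norm of the natural gradient (see Kunstner et al., 2021). Unlike $\|h\|^2$, it is invariant under linear changes of the sufficient statistics. Taylor's formula gives
$$
\big|V(s)-V(s+h(s))-W(s)\big|\le \frac{L_{\dot V}}{2v_{\min}}\,W(s).
$$
Hence, when $L_{\dot V}\le v_{\min}$, $W$ is within a factor $2$ of the likelihood gain of one EM iteration, on which the usual stopping rule is based.

### 2.2 Five Stochastic Approximation schemes

The following algorithms start from $\widehat S^0=0$ and iterate $\widehat S^{k+1}=\widehat S^k+\gamma H_{k+1}$. As in Ghadimi and Lan (2013), they return $\widehat S^K$ with $K$ uniform on $\{0,\dots,K_{\max}-1\}$. The indices $I_k,J_k$ are independent and uniform on $[n]$.

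1. **EM with step size $\gamma$.** $H_{k+1}=h(\widehat S^k)$.
2. **FIEM.** A table is initialized by $\mathsf S_i=\bar s_i\circ T(0)$. At iteration $k$, entry $I_{k+1}$ is recomputed at $\widehat S^k$. Then $H_{k+1}=h_{J_{k+1}}(\widehat S^k)+n^{-1}\sum_i\mathsf S_i-\mathsf S_{J_{k+1}}$.
3. **SPIDER-EM.** $H_{k+1}=\mathsf S^k-\widehat S^k$. If $k$ is a multiple of $k_{\rm in}=n$, then $\mathsf S^k=\bar s\circ T(\widehat S^k)$. Otherwise $\mathsf S^k=\mathsf S^{k-1}+\bar s_{I_k}\circ T(\widehat S^k)-\bar s_{I_k}\circ T(\widehat S^{k-1})$.
4. **Online EM.** $H_{k+1}=h_{I_{k+1}}(\widehat S^k)$.
5. **Online SPIDER-EM.** This is scheme 3 with a free $k_{\rm in}$, and with $\bar s$ replaced at each restart by an average over $k_{\rm in}$ independent random examples.

### 2.3 The oracle model

A *problem* is a model together with a tolerance $\epsilon>0$. Put
$$
\Delta=V(0)-\inf V,\qquad \sigma^2=\sup_s\frac1n\sum_i\|h_i(s)-h(s)\|^2 .
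$$
For $\kappa,r\in[1,\infty]$ and $\ell,N>0$, let $\mathcal P=\mathcal P(n,\kappa,\ell,r,N)$ be the class of problems, in any dimension, that satisfy A1–A4 and
$$
v_{\max}\le\kappa v_{\min},\qquad L_{\dot V}\le\ell v_{\min},\qquad v_{\min}\sigma^2\le r\epsilon,\qquad \Delta\le N\epsilon. \tag{4}
$$

An *algorithm* knows these constants as well as $\phi$ and $R$, so M steps are free. It makes *calls* $(i,\theta)$, chosen as measurable functions of the earlier answers and of a random seed. It then returns a point $\hat s$, with the aim that $\mathbb E\,W(\hat s)\le\epsilon$.

An oracle of *precision* $\delta\ge0$ answers a call with a number within $\delta\epsilon$ of $\mathcal L_i(\theta)$ and a vector within $(\delta\epsilon/v_{\max})^{1/2}$ of $\bar s_i(\theta)$.

When $\phi$ is the identity, $-\mathcal L_i$ is convex with gradient $\bar s_i$. A *difference-of-convex (DC) problem* retains this property, A2–A4 and (4), but $\mathcal L_i$ need not be an integral of the form (1).

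## 3. Nonasymptotic bounds for the minimax complexity

### 3.1 A general result

Define
$$
\mathsf c=\min\Big\{n\ell,\ \ n^{2/3}\ell^{1/3},\ \ \sqrt{n\kappa},\ \ r\ell,\ \ \kappa\sqrt r\Big\},\qquad 
t=\max\Big\{\frac1\ell,\ \sqrt{\frac{\mathsf c}{\ell}},\ \frac{\mathsf c}{\kappa}\Big\}. \tag{5}
$$
The five terms of $\mathsf c$ correspond, in order, to the five algorithms of Section 2.2.

**Theorem 1.** *There is a universal constant $C$ such that the following holds whenever $\ell^3\le 1\vee\mathsf c$ and $N\ge Ct$.*

*(i) The algorithm whose term attains the minimum in (5) achieves $\mathbb E\,W(\hat s)\le\epsilon$ on every problem of $\mathcal P$ with at most $C\mathsf cN$ calls. This holds for every oracle of precision $\delta\le\delta_0$, where $\delta_0>0$ depends only on $(n,\kappa,\ell,r,N)$.*

*(ii) For every $\delta>0$ there is a finite family of problems in $\mathcal P$, equipped with oracles of precision $\delta$, with the following property. Every algorithm making at most $\mathsf cN/C$ calls satisfies*
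$$
\mathbb P\big(W(\hat s)\ge2\epsilon\big)\ge 9/10
$$
*on one of them. These problems share the same $\phi$, $R$ and $\epsilon$, and have dimension $q\le C(N/t)\log(2nN)$.*

*(iii) For DC problems, (i) remains true, and (ii) holds with $\delta=0$ for any prescribed $v_{\min},\epsilon>0$.*

Let $\mathcal K$ be the least number of calls that suffices on all of $\mathcal P$ at a precision $\delta\in(0,\delta_0]$. The theorem says that $\mathcal K\asymp\mathsf cN$.

*Sketch of proof.* The full proof is in Section 5; here we explain the exponent $2/3$, in units where $v_{\min}=\epsilon=1$. Over a distance $t$, Lipschitz fields $h_i$ can spread apart by $t$. They can then conceal a mean of size $t/\sqrt n$ until a fixed fraction of the examples has been read.

In a zone where $B=b$, this mean contributes $bt^2/n$ to $W$, so it cannot be ignored when $bt^2\approx n$. Reaching the zone uses $t$ units of the gap $\Delta$. Bringing $\dot V\approx\sqrt b$ back to zero uses $b/\ell$ units. The balance $b=\ell t$ gives $t=(n/\ell)^{1/3}$. There is thus room for $N/t$ zones, each of which costs of order $n$ calls. ∎

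Theorem 1 is a worst-case statement in terms of the ratios (4). The dimension and the absolute scale of the log-likelihood in (ii) depend on the parameters, so faster rates for one fixed model as $\epsilon\to0$ are not excluded. Our proof of (ii) needs $\delta>0$ because the integrals in (1) are analytic in $\phi(\theta)$, and one exact real number can identify a member of a finite family. We do not settle the case $\delta=0$ for latent variable models, nor the range $\ell^3>1\vee\mathsf c$.

### 3.2 Optimality of the $n^{2/3}$-complexity

**Corollary 2 (application of Theorem 1).** *If $\ell=1$, $r=\infty$ and $N\ge C\sqrt n$, then*
$$
\mathcal K\asymp\min\{n^{2/3},\sqrt{n\kappa}\}\,N .
$$

This follows from (5), since here $t\le\sqrt n$. SPIDER-EM is optimal for $\kappa\le n^{1/3}$, and FIEM for $\kappa\ge n^{1/3}$. In particular, no algorithm has a guarantee of order $o(n^{2/3})\,\Delta/\epsilon$ that is free of $v_{\max}$. Taking $\kappa=r=\infty$ in Theorem 1 shows that the factor $\ell^{1/3}$ is also sharp for $n^{-1/2}\le\ell\le n^{1/4}$.

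### 3.3 Optimality of Online EM

**Corollary 3 (application of Theorem 1).** *If $\ell=1$, $n\ge r^{3/2}$ and $N\ge C\sqrt r$, then*
$$
\mathcal K\asymp\min\{r,\kappa\sqrt r\}\,N .
$$

Here $t\le\sqrt r$, and each of the first three terms of $\mathsf c$ is at least $r\wedge\kappa\sqrt r$.

For $\kappa=1$ we find the rate $\epsilon^{-3/2}$, known to be optimal for smooth stochastic gradients (Arjevani et al., 2023). For $\kappa\ge\sqrt r$ the complexity is $rN$, which corresponds to $v_{\min}\sigma^2\Delta/\epsilon^2$. Online EM is then optimal, even among algorithms that choose their examples and revisit them.

### 3.4 The Euclidean criterion

The bound (2) concerns $\mathbb E\|h(\hat s)\|^2$. Since $v_{\min}\|h\|^2\le W$, this criterion is weaker than ours.

A *black-box problem* consists of $1$-Lipschitz fields $h_1,\dots,h_n$, a function $V$ with $L_{\dot V}$-Lipschitz gradient, and symmetric matrices $B(s)$ with spectrum in $[v_{\min},v_{\max}]$, such that (3) and (4) hold. A call returns $h_i(s)$ exactly, and neither $V$ nor $B$ is disclosed. This is Stochastic Approximation with a Lyapunov function, in the sense of Dieuleveut et al. (2023).

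**Theorem 4.** *(i) On $\mathcal P$ with exact calls, SPIDER-EM with the update $\widehat S^{k+1}=\widehat S^k+\gamma v_{\min}B(\widehat S^k)^{-1}H_{k+1}$ achieves $v_{\min}\mathbb E\|h(\hat s)\|^2\le\epsilon$ with at most $C(n+(\sqrt n+\ell)N)$ calls, whatever $\kappa$.*

*(ii) Assume the conditions of Theorem 1 and fix $v_{\min},\epsilon>0$. Every algorithm making at most $\mathsf cN/C$ calls has $v_{\min}\mathbb E\|h(\hat s)\|^2>\epsilon$ on some black-box problem with parameters $(n,9\kappa,\ell,r,N)$.*

The proof of Theorem 1(i) also applies to black-box problems, so their complexity is again of order $\mathsf cN$. Replacing $(h_i,B)$ by $(Lh_i,B/L)$ restores a general Lipschitz constant $L$. When the second term of (5) is the smallest, the lower bound for reaching $\mathbb E\|h\|^2\le\epsilon$ then takes the form (2), with the same power of every constant.

## 4. A worst-case example

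The statistic is $s=(y,x)$, with $y\in\mathbb R^D$ and $x=(x_{jk})\in\mathbb R^{M\times D}$. The coordinates $y_k$ move along a line that carries $M$ *stations*. At station $j$, the data hide a sign $\tau_{jk}$ for each coordinate. When $y$ is aligned with these signs and the previous key is known, the field reveals a *key* $\pi_j$. Writing this key into the block $x_{j\cdot}$ sends $y$ to the next station.

### 4.1 Description

**Scales.** Set
$$
b=1\vee(\mathsf c/t),\qquad w=t/\sqrt b,\qquad \nu=1\vee\lfloor\mathsf ct/1024\rfloor .
$$
By Lemma 8 below,
$$
\ell\le\mathsf c,\quad b\le\kappa\wedge\ell t,\quad 1\le w\le t,\quad 1\le\mathsf ct\le n,\quad \mathsf ct/b\le t^2\wedge r. \tag{6}
$$
In particular, $\mathsf ct/2048\le\nu\le\mathsf ct$.

**Hidden signs.** Let $\Omega$ be the set of vectors in $\{\pm1\}^\nu$ whose sum has modulus in $[\sqrt\nu/2,4\sqrt\nu]$. For each $(j,k)\in[M]\times[D]$, draw a *column* uniformly from $\Omega$, and let $\tau_{jk}$ be the sign of its sum. Also draw uniform signs $\pi_{jk}$. All draws are independent.

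Assign $\lfloor n/\nu\rfloor$ examples to each of the $\nu$ positions, in a fixed way. Let $\xi_{ijk}$ be the entry of column $(j,k)$ at the position of example $i$, and let $\xi_{ijk}=0$ if $i$ is unassigned. At least half of the examples are assigned, so $\bar\xi_{jk}=n^{-1}\sum_i\xi_{ijk}$ satisfies
$$
1/4\le\sqrt\nu\,\tau_{jk}\,\bar\xi_{jk}\le4. \tag{7}
$$

**Profiles.** Fix a nondecreasing $C^\infty$ function $\Gamma$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$
\chi(u)=\operatorname{sign}(u)\,\Gamma(|u|-1),\qquad \rho(u)=\int_0^u\Gamma(3-|u'|)\,\mathrm du',
$$
$$
g(u)=\Gamma(8u-1),\qquad \bar g(u)=\Gamma(4u-1),\qquad K_0=5+6\|\dot g\|_\infty .
$$
Thus $|\rho|\le3$, $\dot\rho=1$ on $[-2,2]$, and $\dot\rho=0$ outside $(-3,3)$. The gate $g$ rises from $0$ to $1$ on $[1/8,1/4]$, and $\bar g$ does so on $[1/4,1/2]$.

**The M step.** Let $\omega$ be the even $10t$-periodic function given by
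$$
\omega(u)=\begin{cases}\sqrt b-(\sqrt b-b^{1/4})\,\Gamma(u/w-3),&0\le u\le4w,\\[2pt] \big(b^{-1/4}+(1-b^{-1/4})\,\Gamma(u/w-4)\big)^{-1},&4w\le u\le5t.\end{cases}
$$
It is smooth, equals $\sqrt b$ on $[0,3w]$ and equals $1$ on $[5w,5t]$. Since $\omega\ge b^{1/4}$ on the first piece and $\omega\le b^{1/4}$ on the second,
$$
1\le\omega\le\sqrt b,\qquad|\dot\omega|\le C\sqrt b/w,\qquad|\dot\omega|/\omega^2\le C/w. \tag{8}
$$
Over one period, $\int\omega\le20t$ and $\int\omega^2\le20t\sqrt b$. Define
$$
\psi(s)=\sum_k\int_0^{y_k}\!\!\int_0^u\omega^2(u')\,\mathrm du'\,\mathrm du+\frac12\|x\|^2,\qquad T=\dot\psi,\qquad B=\ddot\psi .
$$
The matrix $B(s)$ is diagonal, with entries $\omega^2(y_k)$ and $1$. It does not depend on the hidden signs.

**Stations.** Let $a_j=20(j-1)t$ for $j\in[M+1]$. Define
$$
f_j(u)=K_0\,\omega(u)\,\chi\Big(\frac{u-a_j}{w}\Big),\qquad 
\zeta_j(u)=\sqrt{\frac\nu b}\,\Big[\dot\rho\Big(\frac{u-a_j}t\Big)-\dot\rho\Big(\frac{u-a_j}t-10\Big)\Big],
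$$
and, for $j\in[M]$,
$$
P_j(u)=\int_{-\infty}^u(f_j-f_{j+1}),\qquad G_j(u)=\int_{-\infty}^u\omega^2\zeta_j .
$$
The function $f_j-f_{j+1}$ is nonnegative and vanishes outside $[a_j-2w,a_{j+1}+2w]$, so $0\le P_j\le Ct$.

The two bumps of $\zeta_j$ are one period of $\omega$ apart, so their contributions to $G_j$ cancel. Hence $\zeta_j$ and $G_j$ vanish outside $\mathcal I_j=[a_j-3t,a_j+13t]$, and $0\le G_j\le20t\sqrt\nu$. The intervals $\mathcal I_j$ are disjoint.

**The objective.** For $j\in[M]$, define the averages
$$
X_j=\frac1D\sum_k\pi_{jk}\,\rho\Big(\frac{x_{jk}}t\Big),\quad 
Y_j=\frac1D\sum_k\tau_{jk}\,\rho\Big(\frac{y_k-a_j}w\Big),\quad 
Z_j=\frac1{Dt}\sum_kP_j(y_k).
$$
With the conventions $X_0=1$ and $X_{M+1}=0$, set
$$
e_j=g(X_j)+g(X_{j+1})+g(X_{j-1})\,g(Y_j),\qquad 
\Xi=\sum_{j=1}^M\big[(3+X_j)e_j+\bar g(X_j)Z_j\big],
$$
$$
U_i(s)=\sum_k\int_0^{y_k}f_1+\sum_{j,k}\int_0^{x_{jk}}\chi(u/t)\,\mathrm du-\sum_{j,k}\xi_{ijk}G_j(y_k)-Dt\,\Xi . \tag{9}
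$$
Finally, for a constant $\alpha>0$, put
$$
V_i=\alpha U_i,\qquad h_i=-B^{-1}\dot V_i,\qquad \epsilon_0=\alpha^2D/512 .
$$
Let $U,V,h$ be the averages over $i$, and define $W,\sigma^2,\Delta$ as in Section 2.

### 4.2 Properties

The first two propositions hold for every value of the hidden signs.

**Proposition 5.** *There is a universal $\alpha\in(0,1/K_0]$ such that each $h_i$ is $\frac12$-Lipschitz, $\dot V$ is $\frac\ell3$-Lipschitz, $\sigma^2\le r\epsilon_0/2$ and $\Delta\le CtM\epsilon_0$.*

We fix this value of $\alpha$.

**Proposition 6.** *If $X_M(s)\le1/4$, then $W(s)\ge4\epsilon_0$.*

**Proposition 7.** *Let $D\ge C\log(2nM)$. Consider an algorithm making at most $2^{-23}M\nu$ calls $(i,s)\mapsto(V_i(s),\dot V_i(s))$. With probability at least $9/10$ over its seed and the hidden signs, all its query points and its output satisfy $X_M<1/8$.*

## 5. Proofs

### 5.1 Proofs of Section 4

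Differentiating (9) gives
$$
\partial_{x_{jk}}U_i=\chi(x_{jk}/t)-\pi_{jk}\,\dot\rho(x_{jk}/t)\,\partial_{X_j}\Xi, \tag{10}
$$
$$
\partial_{y_k}U_i=\Big[f_1-\sum_j\bar g(X_j)(f_j-f_{j+1})\Big]-\omega^2\sum_j\xi_{ijk}\zeta_j-\sqrt b\sum_j\tau_{jk}\,\dot\rho\Big(\frac{y_k-a_j}w\Big)\partial_{Y_j}\Xi, \tag{11}
$$
where $f_j,\omega,\zeta_j$ are evaluated at $y_k$. Since $|X_j|\le3$, $Z_j\ge0$ and the gates are nondecreasing,
$$
\partial_{X_j}\Xi\ge e_j\ge0,\qquad 0\le\partial_{Y_j}\Xi\le6\|\dot g\|_\infty. \tag{12}
$$

#### 5.1.1 Proof of Proposition 5

Write (10)–(11) as $\dot U_i=d_i-E\,\dot\Xi$. Here $\dot\Xi$ is the gradient with respect to the $3M$ averages, $E^\top/(Dt)$ is the Jacobian of these averages, and $d_i$ has entries $\chi(x_{jk}/t)$ and $f_1-\omega^2\sum_j\xi_{ijk}\zeta_j$. Each row of $d_i$, $E$ and $B$ depends only on the corresponding coordinate of $s$.

The averages are bounded by $C$. Hence the entries of $\dot\Xi$ and $\ddot\Xi$ are bounded by $C$. Each row of $\ddot\Xi$ has boundedly many nonzero entries, so $\|\ddot\Xi\|\le C$.

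The nonzero entries of $E$ have one of the forms
$$
\pm\dot\rho(x_{jk}/t),\qquad\pm\sqrt b\,\dot\rho((y_k-a_j)/w),\qquad(f_j-f_{j+1})(y_k),
$$
and $\omega=\sqrt b$ on the support of the second. By (8), they are bounded by $C\sqrt b$ and their derivatives by $C\sqrt b/w$. For the entries of $B^{-1}E$, the corresponding bounds are $C$ and $C/w$. Near any point, at most $3$ entries per row and $D$ entries per column are nonzero. The Schur test gives
$$
\|E\|\le C\sqrt{bD},\qquad\|B^{-1}E\|\le C\sqrt D .
$$

By (6), $|\dot\zeta_j|\le C\sqrt{\nu/b}\,/t\le C$ and $w\ge1$. Thus the entries of $B^{-1}d_i$ have derivatives bounded by $C$. By (7), $|\bar\xi_{jk}\zeta_j|\le4/\sqrt b$ and $|\bar\xi_{jk}\dot\zeta_j|\le C/(t\sqrt b)$. Thus the entries of $n^{-1}\sum_id_i$ have derivatives bounded by $C\sqrt b/w=Cb/t$.

Now $\ddot U$ is a diagonal matrix minus $E\ddot\Xi E^\top/(Dt)$, and both parts have norm at most $Cb/t\le C\ell$. The Jacobian of $B^{-1}\dot U_i$ is a diagonal matrix of norm at most $C$, minus $B^{-1}E\ddot\Xi E^\top/(Dt)$, whose norm is at most $C/w\le C$. A small universal $\alpha$ gives both Lipschitz bounds.

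If $\nu=1$, all the $h_i$ coincide. Otherwise $\nu\le\mathsf ct/1024$, and since the $\mathcal I_j$ are disjoint,
$$
\sigma^2\le\alpha^2D\nu/b\le\alpha^2Dr/1024=r\epsilon_0/2 .
$$

The first two sums in (9) are nonnegative and vanish at $0$. The average over $i$ of the third has modulus at most $80Dt$. Finally, $0\le\Xi\le CM$. Hence $\Delta\le C\alpha DtM\le CtM\epsilon_0$. ∎

#### 5.1.2 Proof of Proposition 6

We use two facts, valid for signs $\tau_k$ and real numbers $u_k$.

- **(a)** If $D^{-1}\sum_k\tau_k\rho(u_k)\le1/2$, then $\tau_ku_k<1$ for at least $D/8$ indices. Indeed, if a fraction $p$ of the indices has $\tau_ku_k\ge1$, the average is at least $p-3(1-p)$, so $p\le7/8$.
- **(b)** If $\tau_ku_k<1$, then $-\tau_k\chi(u_k)\ge0$. Moreover, either $-\tau_k\chi(u_k)=1$ or $|u_k|<2$.

*Case 1: some $j\in[M]$ has $X_j\le1/2$ and $e_j\ge1$.* By (a), at least $D/8$ indices $k$ satisfy $\pi_{jk}x_{jk}/t<1$. For these indices, (b), (10) and (12) give $-\pi_{jk}\partial_{x_{jk}}U\ge1$. Hence $W\ge\alpha^2D/8$.

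*Case 2: for every $j\in[M]$, $e_j\ge1$ implies $X_j>1/2$.* Let $j\in[M]$ be the smallest index such that $X_j,\dots,X_M\le1/4$. Then $g(X_{j-1})=1$. If $j\ge2$, this gives $e_{j-1}\ge1$ and so $X_{j-1}>1/2$. Since $e_l\ge g(X_{l+1})$, downward induction gives $X_l>1/2$ for all $l<j$. The bracket in (11) therefore equals $f_j$.

Next, $X_j\le1/4$ forces $e_j<1$, so $g(Y_j)<1$ and $Y_j<1/4$. By (a), the numbers $u_k=(y_k-a_j)/w$ satisfy $\tau_{jk}u_k<1$ for at least $D/8$ indices. For such an index, consider the three terms of $-\tau_{jk}\partial_{y_k}U$ given by (11). By (b), there are two possibilities.

- If $-\tau_{jk}\chi(u_k)=1$, the first term is $K_0\omega$. By (7) and (12), the other two have moduli at most $4\omega^2/\sqrt b\le4\omega$ and $6\|\dot g\|_\infty\omega$. The sum is at least $\omega$.
- If $|u_k|<2$, then $\omega=\sqrt b$, $\zeta_j=\sqrt{\nu/b}$, and no other station contributes to the last two terms. All three terms are nonnegative, and the second is at least $\omega/4$ by (7).

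Hence $W\ge\alpha^2\sum_k\omega^{-2}(y_k)(\partial_{y_k}U)^2\ge\alpha^2D/128=4\epsilon_0$. ∎

#### 5.1.3 Proof of Proposition 7

Set $m=\lfloor2^{-17}\nu\rfloor$.

**Step 1. A simulated run.** For $J\in[M]$, let $U_i^J$ be the function (9) with $X_j$ and $Y_j$ replaced by $0$ for all $j\ge J$. Call a point *$J$-regular* if $Y_J<1/8$ and $X_j<1/8$ for all $j\ge J$. Near such a point $U_i=U_i^J$, because in both functions $e_j=g(X_j)=\bar g(X_j)=0$ for all $j\ge J$.

The value and gradient of $U_i^J$ at $s$ involve only the following hidden variables:

- the signs $\tau_{jk}$ and $\pi_{jk}$ with $j<J$;
- the entries $\xi_{ijk}$ for which $y_k\in\mathcal I_j$.

We say that the call *reads* these entries. It reads at most $D$ of them. A column is *exposed* once more than $m$ of its positions have been read.

Run the algorithm against the following oracle. Before each call, and before the output, let $J$ be the first station with at most $D/64$ exposed columns. Answer the call using $\alpha U_i^J$. At most $2^{-23}M\nu D\le M(m+1)D/64$ entries are read in total, so such a station always exists. Note that $J$ never decreases.

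Suppose that every point submitted in this run, including the output, is $J$-regular for the current $J$. Then the true run coincides with it, and all its points satisfy $X_M<1/8$. It remains to bound the probability that regularity fails in the simulated run.

**Step 2. What the run reveals.** Given its sum, a column is a uniformly shuffled arrangement of its entries. We may therefore attach to each column an independent *deck*, uniform on $\Omega$, and deal its next card whenever a new position of that column is read. With $\tau_{jk}$ the sign of the sum of the deck, this does not change the joint law of $(\tau,\pi)$ and the run.

Let $\eta_{jk}$ be the conditional mean of $\tau_{jk}$ given the first $m$ cards of its deck. These variables are independent, and $\mathbb E|\eta_{jk}|\le1/128$ by Lemma 9. By Hoeffding's inequality, the event
$$
\mathcal E=\Big\{D^{-1}\sum_k|\eta_{jk}|\le1/64\ \text{ for all } j\Big\}
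$$
has probability at least $1-Me^{-D/C}$.

Consider an observer who initially sees the seed and the first $m$ cards of every deck. The observer is shown a whole deck when its column becomes exposed. The observer is also shown all decks and keys of the stations $j<J$. This information determines the run so far.

Each decision to show a deck or a key depends only on what has already been seen. Consequently, given the observer's information, the signs of the unshown decks are independent with means $\eta_{jk}$. Likewise, the keys $\pi_j$ with $j\ge J$ remain uniform.

**Step 3. Regularity.** Condition on this information just before a point is submitted, and assume that $\mathcal E$ holds. The point and $J$ are then fixed. At most $D/64$ decks of station $J$ have been shown, so the conditional mean of $Y_J$ is at most $3(1/64+1/64)=3/32$. The conditional mean of $X_j$ is zero for $j\ge J$.

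Each of these quantities is an average of $D$ conditionally independent terms in $[-3,3]$. By Hoeffding's inequality, each reaches $1/8$ with probability at most $e^{-D/C}$. At most $nM+1$ points are submitted. The total failure probability is therefore at most $(nM+2)(M+1)e^{-D/C}$, which is at most $1/10$ for $D$ as stated. ∎

### 5.2 Proofs of Section 3

#### 5.2.1 Proof of Theorem 1(i)

The arguments follow Reddi et al. (2016), Karimi et al. (2019a,b), Fort, Gach and Moulines (2020) and Fort and Moulines (2023). They use only (3), (4) and the Lipschitz bounds, so they also cover DC and black-box problems.

Write $v=v_{\min}$, and let $h^k,B^k,W^k$ be the values of $h,B,W$ at $\widehat S^k$. Sums run over $0\le k<K_{\max}$. Take $K_{\max}=\lceil24N/\gamma\rceil$, so that $2\Delta/(\gamma K_{\max})\le\epsilon/12$. Assume first that the calls are exact. Smoothness of $V$ gives
$$
\sum\mathbb E\langle h^k,B^kH_{k+1}\rangle\le\frac\Delta\gamma+\frac{\ell\gamma v}2\sum\mathbb E\|H_{k+1}\|^2. \tag{13}
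$$

*Unbiased schemes.* Suppose that $H_{k+1}$ has conditional mean $h^k$, and that
$$
\sum\mathbb E\|H_{k+1}\|^2\le a\sum\mathbb E\|h^k\|^2+K_{\max}\sigma_0^2\qquad\text{with }\ell\gamma a\le1 .
$$
Since $v\|h\|^2\le W$, (13) yields $\mathbb E\,W(\hat s)\le\epsilon/12+\ell\gamma v\sigma_0^2$. For EM, take $\gamma=1/\ell$, $a=1$ and $\sigma_0=0$. For Online EM, take $\gamma=1/(4r\ell)$, $a=1$ and $\sigma_0=\sigma$.

For FIEM, take $\gamma=1/(5\mathsf c)$. Here $\mathsf c^3=n^2\ell\ge n\mathsf c$, so $4\gamma^2\le1/(4n)$. Let $D_k$ be the mean, over $i$ and the randomness, of the squared distance from $\widehat S^k$ to the point at which entry $i$ was last computed, after the draw of $I_{k+1}$. Then $D_0=0$ and $\mathbb E\|H_{k+1}\|^2\le\mathbb E\|h^k\|^2+4D_k$. Young's inequality gives
$$
\begin{aligned}
D_{k+1}&\le\Big(1-\frac1n\Big)\Big[\Big(1+\frac1{2n}\Big)D_k+2n\gamma^2\mathbb E\|h^k\|^2+\gamma^2\mathbb E\|H_{k+1}\|^2\Big]\\
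&\le\Big(1-\frac1{4n}\Big)D_k+3n\gamma^2\mathbb E\|h^k\|^2 .
\end{aligned}
$$
Hence $\sum D_k\le12n^2\gamma^2\sum\mathbb E\|h^k\|^2$. We may take $a=1+48n^2\gamma^2$ and $\sigma_0=0$, and then $\ell\gamma a\le1/5+48/125<1$.

*SPIDER schemes.* In scheme 3, $k_{\rm in}=n$ and we set $\sigma_0=0$. In scheme 5, take $k_{\rm in}=\lceil4\kappa r\rceil$ and $\sigma_0^2=\sigma^2/k_{\rm in}$. In both cases take $\gamma=1/(3\sqrt{\kappa k_{\rm in}})$, and note that $\mathsf c^2\le\kappa k_{\rm in}\le5\mathsf c^2$.

Between restarts, the error $\varepsilon_k=H_{k+1}-h^k$ is a martingale. Its increment at time $k$ has second moment at most $4\gamma^2\mathbb E\|H_k\|^2$. Therefore
$$
\sum\mathbb E\|\varepsilon_k\|^2\le K_{\max}\sigma_0^2+4k_{\rm in}\gamma^2\sum\mathbb E\|H_{k+1}\|^2. \tag{14}
$$
By polarization,
$$
2\langle h^k,B^kH_{k+1}\rangle\ge W^k+v\|H_{k+1}\|^2-\kappa v\|\varepsilon_k\|^2 .
$$
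Since $\ell\gamma+4\kappa k_{\rm in}\gamma^2\le1/3+4/9<1$, (13) and (14) give $\mathbb E\,W(\hat s)\le\epsilon/12+\kappa v\sigma_0^2$.

*Cost.* In all five cases, $\mathbb E\,W(\hat s)\le\epsilon/3$. The number of calls is at most $nK_{\max}$ for EM, $n+2K_{\max}$ for FIEM, $K_{\max}$ for Online EM, and $k_{\rm in}+3K_{\max}$ for the SPIDER schemes. By (5), $n\le\mathsf ct$ in the regimes of EM and FIEM, and $k_{\rm in}\le5\mathsf ct$ in the SPIDER regimes. Since $1\le\mathsf ct\le\mathsf cN$, the cost is at most $C\mathsf cN$.

*Inexact calls.* For fixed random indices, the output is a finite composition of linear combinations and $2$-Lipschitz maps. The exact and inexact outputs $s,s'$ are therefore at a distance $d$ with $v_{\max}d^2\le K_1\delta\epsilon$, where $K_1$ depends only on $(n,\kappa,\ell,r,N)$. Using $\|\dot V\|^2\le v_{\max}W$ and $v\|h\|^2\le W$,
$$
\begin{aligned}
W(s')&\le W(s)+3d\|\dot V(s)\|+\ell vd\,(\|h(s)\|+3d)\\
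&\le2W(s)+C(1+\ell)^2v_{\max}d^2 .
\end{aligned}
$$
Hence $\mathbb E\,W(s')\le\epsilon$ for $\delta$ small enough. ∎

#### 5.2.2 Proof of Theorem 1(iii)

Take $M=\lfloor N/(C_0t)\rfloor$, with a universal $C_0\ge1$ so large that Proposition 5 gives $\Delta\le N\epsilon_0/2$. If $N\ge C_0t$, then $M\ge N/(2C_0t)$, and so $2^{-23}M\nu\ge\mathsf cN/C$. Take the smallest $D$ allowed by Proposition 7. Then $q=(M+1)D$ satisfies the stated bound.

Let $\Theta=\mathbb R^q$, $\phi(\theta)=\theta$ and $R=\psi^*$. The M step is then $T=\dot\psi$, a diffeomorphism whose Jacobian $B$ has spectrum in $[1,b]\subset[1,\kappa]$. Define
$$
A_i=\psi^*-V_i\circ T^{-1},\qquad\mathcal L_i=-A_i .
$$
Then $F\circ T=V$ and $\dot A_i(T(s))=s+h_i(s)$.

Differentiating once more gives $\ddot A_iB=\mathrm I+\dot h_i$. The symmetric matrix $B^{1/2}\ddot A_iB^{1/2}$ is similar to $\mathrm I+\dot h_i$, so its eigenvalues lie in $[1/2,3/2]$. Hence
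$$
\frac1{2b}\,\mathrm I\preceq\ddot A_i\preceq\frac32\,\mathrm I. \tag{15}
$$
By Proposition 5, this is a DC problem satisfying (4) with $v_{\min}=1$ and $\epsilon=\epsilon_0$.

Since $\psi$ is known, a call at $(i,\theta)$ is equivalent to a call to $(V_i,\dot V_i)$ at $T^{-1}(\theta)$. Propositions 6 and 7 give $W(\hat s)\ge4\epsilon_0$ with probability at least $9/10$ over the seed and the hidden signs. The same bound then holds for some fixed value of the signs.

Finally, replace $\psi$ and $V_i$ by $\beta_1\psi(\cdot/\beta_2)$ and $\beta_1V_i(\cdot/\beta_2)$. This preserves A4 and (4) with $\epsilon=\beta_1\epsilon_0$ and $v_{\min}=\beta_1/\beta_2^2$, and it multiplies $W$ by $\beta_1$. Thus any pair $(v_{\min},\epsilon)$ can be reached. ∎

#### 5.2.3 Proof of Theorem 1(ii)

We turn the unscaled DC problem into a latent variable model. For $\lambda\ge1$, take $z\in\mathbb R^q$ and
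$$
s_i(z)=z,\qquad\mu_i(\mathrm dz)=\lambda^{q/2}e^{-\lambda A_i^*(z)}\,\mathrm dz,\qquad\phi(\theta)=\lambda\theta,\qquad R=\lambda\psi^*,\qquad\epsilon=\lambda\epsilon_0 .
$$
The M step is still $T$, and the matrix in A3 is $\lambda B$. Thus $v_{\min}=\lambda$ and $v_{\max}=\lambda b$. Write the loss (1) of this model as $-\lambda A_i^\lambda$. By (15), the integrand has Gaussian tails. Hence A1–A3 hold and $\bar s_i=\dot A_i^\lambda$.

We claim that, uniformly on $\mathbb R^q$ as $\lambda\to\infty$,
$$
A_i^\lambda-A_i\to0,\qquad\dot A_i^\lambda-\dot A_i\to0,\qquad\ddot A_i^\lambda-\ddot A_i\to0. \tag{16}
$$
All derivatives of $V_i$, $T$ and $T^{-1}$ of order at least one are bounded. Hence $A_i$ has bounded third derivatives, and by (15) so does $A_i^*$. The substitution $z=\dot A_i(\theta)+u/\sqrt\lambda$ gives
$$
e^{\lambda A_i^\lambda(\theta)}=e^{\lambda A_i(\theta)}\int e^{-Q(u)}\,\mathrm du,
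$$
$$
Q(u)=\lambda\big[A_i^*(z)-A_i^*(\dot A_i(\theta))-\langle\theta,z-\dot A_i(\theta)\rangle\big].
$$
Let $Q_0(u)=\frac12\langle u,\ddot A_i(\theta)^{-1}u\rangle$. Both $Q$ and $Q_0$ are at least $\|u\|^2/3$. By Taylor's formula,
$$
|e^{-Q(u)}-e^{-Q_0(u)}|\le K_2\,\lambda^{-1/2}\|u\|^3e^{-\|u\|^2/3},
$$
with $K_2$ independent of $\theta$ and $\lambda$.

By (15), the mass of $e^{-Q_0}$ is bounded away from $0$ and $\infty$. Consequently, uniformly in $\theta$, the logarithm of the mass of $e^{-Q}$ stays bounded. The mean of the normalized density tends to $0$, and its covariance tends to $\ddot A_i(\theta)$. These three quantities equal $\lambda(A_i^\lambda-A_i)$, $\sqrt\lambda(\dot A_i^\lambda-\dot A_i)$ and $\ddot A_i^\lambda$. This proves (16).

In the expectation space, the objective of the new model divided by $\lambda$ is
$$
V+\frac1n\sum_i(A_i-A_i^\lambda)\circ T .
$$
Its fields are $h_i+(\dot A_i^\lambda-\dot A_i)\circ T$. The DC problem met the constraints on the Lipschitz constants, the variance and the gap with strict margins. By (16), the new problem therefore belongs to $\mathcal P$ for large $\lambda$. For the same reason, its criterion is at least $2\epsilon$ wherever that of the DC problem is at least $4\epsilon_0$.

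For large $\lambda$, (16) also shows that $(i,\theta)\mapsto(-\lambda A_i(\theta),\dot A_i(\theta))$ is an oracle of precision $\delta$. The hidden signs take finitely many values, so one $\lambda$ serves for all of them. This oracle gives exactly the information of the DC problem, and Section 5.2.2 completes the proof. ∎

#### 5.2.4 Proof of Theorem 4

*(i)* Take $\gamma=1/(3(\sqrt n\vee\ell))$ and $K_{\max}=\lceil24N/\gamma\rceil$. Each step has length at most $\gamma\|H_{k+1}\|$, and its scalar product with $-\dot V(\widehat S^k)$ is $\gamma v_{\min}\langle h^k,H_{k+1}\rangle$. Thus (13) holds with $B^k$ replaced by $v_{\min}\mathrm I$, and (14) holds with $\sigma_0=0$. The SPIDER argument of Section 5.2.1 applies with $\kappa=1$ and with $v_{\min}\|h\|^2$ in place of $W$.

*(ii)* Start from the unscaled example of Section 5.2.2. Add one coordinate, on which no function depends, and extend the fields by
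$$
\tilde h_i=(h_i,h_0),\qquad h_0=2\sqrt{\epsilon_0}\,\big(1-g(X_M)\big).
$$
The function $X_M$ is $1/(t\sqrt D)$-Lipschitz and $\alpha\le1/K_0$. Hence $h_0$ is $\frac12$-Lipschitz and $\tilde h_i$ is $1$-Lipschitz. The variance and the gap are unchanged. By Proposition 6, $h_0^2\le W$ everywhere.

Let $p=h_0Bh/W$, with $p=0$ where $h_0=0$. Define $\tilde B$ by the quadratic form
$$
(u,u_0)\mapsto\|u\|_B^2+(u_0-\langle p,u\rangle)^2 .
$$
Since $\langle p,h\rangle=h_0$, we have $\tilde B\tilde h=(Bh,0)$, which is (3). Since $|\langle p,u\rangle|\le\|u\|_B$, the form lies between $1/3$ and $3$ times $\|u\|_B^2+u_0^2$. The spectrum of $\tilde B$ is thus in $[1/3,3\kappa]$. We obtain a black-box problem with parameters $(n,9\kappa,\ell,r,N)$, $v_{\min}=1/3$ and $\epsilon=\epsilon_0$.

Simulate the given algorithm using calls to $\dot V_i$, always reporting $h_0=2\sqrt{\epsilon_0}$. By Proposition 7, with probability at least $9/10$ this value is correct at every query and at the output. Hence, for some value of the hidden signs,
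$$
v_{\min}\,\mathbb E\|\tilde h(\hat s)\|^2\ge\frac9{10}\cdot\frac43\,\epsilon_0>\epsilon_0 .
$$
The rescaling of Section 5.2.2 gives arbitrary $v_{\min}$ and $\epsilon$. ∎

### 5.3 Auxiliary results

**Lemma 8.** *If $\ell^3\le1\vee\mathsf c$, then (6) holds.*

*Proof.* If $\ell\le1$, every term of $\mathsf c$ is at least $\ell$, and $t\ge1/\ell\ge\ell$. If $\ell>1$, then $\mathsf c\ge\ell^3$ and $t\ge\sqrt{\mathsf c/\ell}\ge\ell$. In both cases $\ell\le\mathsf c\wedge t$, and so $\mathsf ct\ge\mathsf c/\ell\ge1$. The definition of $t$ gives $b\le\kappa$ and $b\le\ell t\le t^2$. Hence $1\le w\le t$.

Note that $\mathsf ct/b=\mathsf ct\wedge t^2$. The remaining inequalities depend on which term defines $t$.

- If $t=1/\ell$, then $\mathsf ct\le n\wedge r$.
- If $t^2=\mathsf c/\ell$, then $(\mathsf ct)^2=\mathsf c^3/\ell\le n^2$ and $t^2\le r$.
- If $t=\mathsf c/\kappa$, then $\mathsf ct=\mathsf c^2/\kappa\le n$ and $t^2\le r$. ∎

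**Lemma 9.** *Let $\xi$ be uniform on $\Omega$, and let $\eta$ be the conditional mean of the sign of its sum given its first $m$ entries. Then $\mathbb E|\eta|\le\sqrt{8m/\nu}$.*

*Proof.* Let $\mathbb P_0$ be the uniform law on $\{\pm1\}^\nu$, and let $S$ be the sum of the entries. Since $\mathbb E_0S^2=\nu$ and $\mathbb E_0S^4\le3\nu^2$, the Paley–Zygmund and Chebyshev inequalities give $\mathbb P_0(\Omega)\ge3/16-1/16=1/8$.

Put $f=\operatorname{sign}(S)\mathbf 1_\Omega$ and $f_m=\mathbb E_0[f\mid\xi_1,\dots,\xi_m]$. The function $f$ is centered and invariant under permutations, so its Fourier–Walsh coefficients depend only on their degree. For each degree $d\ge1$, $f_m$ retains a fraction $\binom md/\binom\nu d\le m/\nu$ of them. Hence $\mathbb E_0f_m^2\le(m/\nu)\,\mathbb P_0(\Omega)$, and
$$
\mathbb E|\eta|=\frac{\mathbb E_0|f_m|}{\mathbb P_0(\Omega)}\le\sqrt{\frac{m}{\nu\,\mathbb P_0(\Omega)}}\le\sqrt{\frac{8m}\nu}. \qquad ∎
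$$
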